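# Nearly Sharp Sample Size Estimates for Optimal Solutions of Stochastic Programs with Second Order Dominance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples are needed before all optimal solutions of the sample average approximation of an $n$-dimensional program with second order dominance constraints lie within distance $\alpha$ of the true solution set. We assume a convex compact decision set, a concave outcome function, bounded and uniformly Lipschitz data, the Slater condition and second order growth. Liu and Xu obtained an estimate of order $n\alpha^{-4}$, up to a logarithm. We show that this order is attained when the objective may be nonconvex. For convex objectives we show that the worst case order is instead $n\alpha^{-3}+\alpha^{-4}$, up to a factor $\log^3(1/\alpha)$. Both lower bounds hold for every choice of sampled solution. The upper bound rests on a chaining argument built from deep center of gravity cuts. The results extend to convex growth functions and to the deviation of the sampled feasible set.

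**Key words.** Second order dominance, sample average approximation, sample size, growth condition, lower bound, center of gravity cuts

## 1 Introduction

A random outcome $U$ dominates a benchmark $Y$ in the second order if $\mathbb E[(t-U)_+]\le \mathbb E[(t-Y)_+]$ for all real $t$, where $(a)_+=\max\{a,0\}$. Optimization under this relation goes back to Dentcheva and Ruszczyński [6]. With the thresholds restricted to a compact set $T$, the problem reads

$$
\begin{array}{ll}
\min\limits_{x\in X} & \mathbb E_P[f(x,\xi)]\\
\text{s.t.} & \mathbb E_P[H(x,t,\xi)]\le 0,\quad \forall t\in T,
\end{array}\tag{1}
$$

where $X\subset\mathbb R^n$, $H(x,t,\xi):=(t-G(x,\xi))_+-(t-Y(\xi))_+$, and $G(\cdot,\xi)$ is concave. Write $\mathcal F$, $\vartheta$ and $S_{opt}$ for its feasible set, optimal value and solution set. Its penalty function is

$$
\psi(x,\rho):=\mathbb E_P[f(x,\xi)]+\rho\,\theta(x),\qquad \theta(x):=\max_{t\in T}\big(\mathbb E_P[H(x,t,\xi)]\big)_+ .
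$$

Liu and Xu [13] study the sample average approximation (SAA) of (1) through this function. They allow $S_{opt}$ to contain more than one point, and assume the Slater condition and

$$
\psi(x,\rho)\ge\vartheta+\varsigma\, d(x,S_{opt})^2,\quad\forall x\in X.\tag{2}
$$

By their Remark 3.7 and Theorem 3.10, a sample of size

$$
O\left(\frac{n\log(1/\alpha)+\log(1/\beta)}{\alpha^4}\right)\tag{3}
$$

puts all solutions of the penalized SAA problem within distance $\alpha$ of $S_{opt}$ with probability $1-\beta$. The present paper determines, up to logarithms, how far (3) can be improved.

Hu, Homem-de-Mello and Mehrotra [10] and Dentcheva and Römisch [5] also analyze empirical approximations of dominance constrained programs. For convex programs with sampled constraints, the closest estimates we know are those of Oliveira and Thompson [16]. They replace the metric entropy of $X$ by that of a set of nearly optimal points. When the solution set is large, this still gives the order $n\alpha^{-4}$. Entropy free bounds are known for optimal values [9], and for strongly convex or regularized problems with a fixed feasible set [12].

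For general convex Lipschitz problems with a *fixed* feasible set, Feldman [7] and Carmon, Livni and Yehudayoff [4] showed that $\epsilon$-optimality requires $n/\epsilon+1/\epsilon^2$ samples, up to logarithms. Under second order growth, their upper bound becomes $n\alpha^{-2}+\alpha^{-4}$. For convex instances of (1), neither this order nor (3) is the right one. Our results, all under Assumption 2.1 below, are the following.

- For convex objectives, the worst case sample size is
$$
\frac{n}{\alpha^3}+\frac{\log(1/\beta)}{\alpha^4},\tag{4}
$$
up to a factor $\log^3(1/\alpha)$ (Theorems 3.3 and 3.6, Corollary 3.7).
- If the objective may be nonconvex, then (3) is sharp up to its logarithm (Theorem 3.6).
- For a Slater constant $\delta$, bringing the sampled feasible set within distance $\alpha$ of $\mathcal F$ takes $n/(\delta\alpha^2)+\log(1/\beta)/(\delta\alpha)^2$ samples in the worst case, up to logarithms (Corollary 3.8). Combining the Slater error bound with uniform convergence gives $n/(\delta\alpha)^2$.

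The lower bounds concern SAA rather than arbitrary estimators, and the examples depend on $N$ and $\alpha$.

The main difficulty in the upper bound is the continuum of constraints. A single convex function can be controlled by linearizing at its minimizer, as in [4]. Different thresholds $t$ have different minimizers, however, and one short displacement of the SAA solution has to repair all constraints at once. We use center of gravity cuts to construct small families of common linearization points, and then chain over these families.

Section 2 proves a deterministic stability result. Section 3 applies it to empirical measures and constructs the examples. The appendix contains the covering lemma.

The norm $\|\cdot\|$ is Euclidean, $\mathcal B$ is its closed unit ball, $d(x,\mathcal D)$ is the distance from a point to a set, and $\mathbb D(\mathcal C,\mathcal D):=\sup_{x\in\mathcal C}d(x,\mathcal D)$. Logarithms are natural unless a base is shown.

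## 2 Sensitivity analysis

A *growth function* is a convex, 1-Lipschitz function $R:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is strictly increasing and satisfies $R(u)\le u$.

**Assumption 2.1** *For constants $L\ge1$, $\delta\in(0,1]$, $\rho>0$ and a growth function $R$:*

*(a) $X$ is convex and compact with diameter at most $L$, and $T\subset[-L,L]$ is nonempty and compact. The functions $f,G,Y$ are measurable in $\xi$ and bounded by $L$ in absolute value for $x\in X$. For every $\xi$, the functions $f(\cdot,\xi)$ and $G(\cdot,\xi)$ are $L$-Lipschitz on $\mathbb R^n$, and $G(\cdot,\xi)$ is concave.*

*(b) Some $\bar x\in X$ satisfies $\mathbb E_P[H(\bar x,t,\xi)]\le-\delta$ for all $t\in T$.*

*(c) $\psi(x,\rho)\ge\vartheta+R(d(x,S_{opt}))$ for all $x\in X$.*

We call the problem *convex* if every $f(\cdot,\xi)$ is convex. Condition (2) with $\varsigma\le1/(2L)$ is the case $R(u)=\varsigma u^2$ on $[0,L]$, continued by its tangent. Under (a), $H$ is convex and $L$-Lipschitz in $x$, 1-Lipschitz in $t$, and bounded by $2L$ in absolute value on $X$.

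In [13], a perturbation is measured by its largest effect on the objective and the constraints. The next lemma allows a larger error in those constraints that have slack.

**Lemma 2.2** *Let $X$ be convex and compact with diameter at most $L$. Let $\phi_j,\tilde\phi_j$, $j=1,\dots,M$, be continuous convex functions on $X$. Put $\phi:=\max_j\phi_j$ and suppose that $\phi(x_0)\le0$ for some $x_0\in X$. Let $\epsilon>0$, $0<\lambda<1/8$ and $K:=\{x\in X:\phi(x)\le4\epsilon\}$. Suppose that for each $y\in K$ there is $w\in K$ with*

$$
|\tilde\phi_j(y)-\phi_j(y)|\le\epsilon+\lambda\big(4\epsilon-\phi_j(w)\big),\quad j=1,\dots,M.\tag{5}
$$

*Then every $x\in X$ with $\max_j\tilde\phi_j(x)\le\epsilon$ satisfies $d(x,K)\le4\lambda L$.*

**Proof.** For $\mu$ in the probability simplex $\Sigma\subset\mathbb R^M$, put $\phi_\mu:=\sum_j\mu_j\phi_j$ and $\tilde\phi_\mu:=\sum_j\mu_j\tilde\phi_j$. Let $m_\mu:=\min_K\phi_\mu$, so that $m_\mu\le0$. Averaging (5) gives

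$$
|\tilde\phi_\mu-\phi_\mu|\le e_\mu:=\epsilon+\lambda(4\epsilon-m_\mu)\quad\text{on }K.\tag{6}
$$

We may assume that $x\notin K$. For $w\in K$ let $w^\circ:=(w+x_0)/2$. Since $\phi(w^\circ)\le2\epsilon$ and $\phi(x)>4\epsilon$, convexity gives a unique $\gamma(w)\in(0,1)$ such that

$$
y(w):=(1-\gamma(w))x+\gamma(w)w^\circ
$$

satisfies $\phi(y(w))=4\epsilon$. Uniqueness and compactness imply that $y(\cdot)$ is continuous. Hence the mapping

$$
(w,\mu)\mapsto\operatorname*{argmin}_{K}\phi_\mu\times\operatorname*{argmax}_{\mu'\in\Sigma}\phi_{\mu'}(y(w))
$$

on $K\times\Sigma$ has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(w,\mu)$.

Write $y=y(w)$ and $\gamma=\gamma(w)$. Then $\phi_\mu(y)=4\epsilon$ and $\phi_\mu(w^\circ)\le m_\mu/2$. Applying (6) at $y$ and $w^\circ$, and using the convexity of $\tilde\phi_\mu$, we get

$$
4\epsilon\le\tilde\phi_\mu(y)+e_\mu\le\epsilon+\frac{\gamma m_\mu}{2}+2e_\mu
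=(3+8\lambda)\epsilon+\Big(\frac\gamma2-2\lambda\Big)m_\mu .
$$

Since $8\lambda<1$ and $m_\mu\le0$, this forces $\gamma<4\lambda$. Thus $\|x-y\|\le4\lambda L$, and $y\in K$. ■

## 3 Empirical probability measure

Let $P_N$ be the empirical measure of $N$ independent copies of $\xi$. Replacing $P$ by $P_N$ defines $f_N$, $H_N$, $\theta_N$, $\psi_N$ and $\mathcal F_N$. Let $X^N_{opt}(\rho')$ be the set of minimizers of $\psi_N(\cdot,\rho')$ over $X$. For $\rho'=\infty$, this means the minimizers of $f_N$ over $\mathcal F_N$.

We use the following consequence of Bousquet's inequality [2]. Let $\mathcal G$ be a finite class of functions with $|g|\le2$ and $\mathbb E_P[g^2]\le v$. Put $Z:=\max_{g\in\mathcal G}|\mathbb E_{P_N}[g]-\mathbb E_P[g]|$. Then, for $u>0$, with probability at least $1-e^{-u}$,

$$
Z\le\mathbb E Z+\sqrt{\frac{2u(v+8\mathbb EZ)}N}+\frac{4u}{3N}
\le2\mathbb EZ+\sqrt{\frac{2vu}N}+\frac{6u}N.\tag{7}
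$$

Uniform convergence with accuracy $\epsilon$ can require a sample of order $n/\epsilon^2$ [7]. Condition (5) holds much sooner.

**Proposition 3.1** *Let $K\subset\mathbb R^n$ be nonempty, convex and compact, with diameter at most $1$. Let $F_j(x,\xi)$, $j=1,\dots,M$, be measurable in $\xi$, convex and 1-Lipschitz in $x\in\mathbb R^n$, with $|F_j|\le1$ on $K$. Suppose that $\phi_j:=\mathbb E_P[F_j(\cdot,\xi)]\le b$ on $K$ for all $j$. Let $0<\epsilon\le\lambda\le1/2$ and $0<\beta\le1/2$. There is an absolute constant $C$ such that, if*

$$
N\ge C\log^2(1/\epsilon)\left[\frac{n\log(M/\epsilon)}{\lambda\epsilon}+\frac{\log(M/(\epsilon\beta))}{\epsilon^2}\right],\tag{8}
$$

*then, with probability at least $1-\beta$, for each $x\in K$ there is $w\in K$ with*

$$
\big|\mathbb E_{P_N}[F_j(x,\xi)]-\phi_j(x)\big|\le\epsilon+\lambda(b-\phi_j(w)),\quad j=1,\dots,M.
$$

**Proof.** It suffices to prove the conclusion with $4\epsilon$ in place of $\epsilon$.

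*Step 1: linearization points.* Define the slack functions $S_j:=\epsilon/\lambda+b-\phi_j$. They are concave, and $S_j\ge\epsilon$ on $K$. For $c\in K$, let $F_j^c(\cdot,\xi)$ be the linearization of $F_j(\cdot,\xi)$ at $c$. We form it with the subgradient of least norm, which is measurable in $\xi$. On $K$ we have $0\le F_j-F_j^c\le2$.

The affine function

$$
\ell_j^c(x):=\epsilon/\lambda+b-\mathbb E_P[F_j^c(x,\xi)]
=S_j(x)+\mathbb E_P[F_j(x,\xi)-F_j^c(x,\xi)]
$$

is positive on $K$, and $\ell_j^c(c)=S_j(c)$.

Let $I:=\lceil\log_2(1/\epsilon)\rceil$. Apply Lemma 4.1 in the appendix with $r=2^i$, $i=1,\dots,I$. It gives sets $\mathcal C_i\subset K$ with $|\mathcal C_i|\le(M+1)^{2n/2^i}$. It also gives, for each $x\in K$, points $c_i=c_i(x)\in\mathcal C_i$ such that

$$
\mathbb E_P[F_j(x,\xi)-F_j^{c_i}(x,\xi)]\le\ell_j^{c_i}(x)\le2^{i+1}S_j(c_i)\quad\text{for all }j.\tag{9}
$$

These points depend neither on $j$ nor on the sample.

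*Step 2: decomposition.* Fix an $\epsilon$-net $\mathcal N\subset K$ with at most $(3/\epsilon)^n$ points. For $x\in\mathcal N$ and an index $j$, write $F_j(x,\cdot)=\sum_{i=0}^Ig_i$, where

$$
g_0:=F_j-F_j^{c_1},\qquad g_i:=F_j^{c_i}-F_j^{c_{i+1}}\ \ (1\le i<I),\qquad g_I:=F_j^{c_I},
$$

all evaluated at $x$. Put $\sigma_i:=S_j(c_i)$ and $\sigma_0=\sigma_{I+1}:=0$. Then

$$
|g_i|\le2,\qquad\mathbb E_P[g_i^2]\le\min\{4,\ 2^{i+3}(\sigma_i+\sigma_{i+1})\}.\tag{10}
$$

Indeed, $D_i:=F_j-F_j^{c_i}$ lies in $[0,2]$, so (9) gives $\mathbb E_P[D_i^2]\le2^{i+2}\sigma_i$. This proves (10) for $g_0=D_1$. For $1\le i<I$, use $g_i^2=(D_{i+1}-D_i)^2\le D_i^2+D_{i+1}^2$. For $i=I$, use $2^I\sigma_I\ge1$.

*Step 3: concentration.* At level $i\ge1$, group the pairs $(x,j)$ by the value of $(j,c_i,c_{i+1})$, omitting $c_{i+1}$ when $i=I$. At level $0$, let each pair be its own group. With $\Lambda:=3\log(3M/\epsilon)$, there are at most $M\exp(2^{-i}n\Lambda)$ groups at level $i$. The bound (10) is constant within a group.

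Within a group at level $i\ge1$, the functions $g_i$ have the form $p(\xi)+q(\xi)^T(x-x')$. Here $x'$ is a fixed member of the group, and $p,q$ are fixed functions with $|p|\le2$ and $\|q\|\le2$. Second moments of the sample means of $p$ and $q$ give $\mathbb EZ\le4/\sqrt N$. The same bound holds at level $0$.

Put $u:=\log(M(I+1)/\beta)$. Apply (7) to every group at level $i$ with parameter $2^{-i}n\Lambda+u$. With probability at least $1-\beta$, for all $i$, $j$ and $x\in\mathcal N$,

$$
\begin{aligned}
|\mathbb E_{P_N}[g_i]-\mathbb E_P[g_i]|
&\le4\sqrt{\frac{(\sigma_i+\sigma_{i+1})n\Lambda}{N}}+\frac{8+\sqrt{8u}}{\sqrt N}+\frac{6(n\Lambda+u)}N\\
&\le\frac{\lambda(\sigma_i+\sigma_{i+1})}{2I}+\frac{8In\Lambda}{\lambda N}+\frac{8+\sqrt{8u}}{\sqrt N}+\frac{6(n\Lambda+u)}N .
\end{aligned}
$$

Sum over $i=0,\dots,I$. By (8), the last three terms contribute at most $\epsilon$ in total. Set $w:=\frac1I\sum_{i=1}^Ic_i$, which does not depend on $j$. By concavity, the first terms contribute

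$$
\frac\lambda I\sum_{i=1}^IS_j(c_i)\le\lambda S_j(w)=\epsilon+\lambda(b-\phi_j(w)).
$$

Passing from $\mathcal N$ to $K$ costs a further $2\epsilon$. ■

### 3.1 Optimal solution

Define

$$
N^*(\alpha,\beta):=\frac{n}{\alpha R(\alpha)}+\frac{\log(1/\beta)}{R(\alpha)^2}.
$$

**Proposition 3.2** *Let problem (1) be convex and satisfy Assumption 2.1. Let $0<\alpha<1/2$ and $0<\beta\le1/2$. There is a constant $C$, depending only on $L$ and $\rho$, such that if*

$$
N\ge C\log^3\big(1/R(\alpha)\big)\,N^*(\alpha,\beta),\tag{11}
$$

*then, with probability at least $1-\beta$, every $x\in X$ with $\psi_N(x,\rho)\le\vartheta+R(\alpha)/8$ satisfies $d(x,S_{opt})<2\alpha$.*

**Proof.** Put $\epsilon:=R(\alpha)/8$ and $\lambda:=\alpha/(4L)<1/8$. Choose an $(\epsilon/\rho)$-net $T'\subset T$ with at most $1+2L\rho/\epsilon$ points. Let $F_1,\dots,F_M$ consist of $f-\vartheta$ and the functions $f+\rho H(\cdot,t,\cdot)-\vartheta$, $t\in T'$. Let $\phi_j$ and $\tilde\phi_j$ be their means under $P$ and $P_N$. Then

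$$
\psi(\cdot,\rho)-\vartheta-\epsilon\le\max_j\phi_j\le\psi(\cdot,\rho)-\vartheta,
\qquad\max_j\tilde\phi_j\le\psi_N(\cdot,\rho)-\vartheta .
$$

In particular, any $x_0\in S_{opt}$ can be used in Lemma 2.2. Every point $y$ of the set $K$ in that lemma satisfies $R(d(y,S_{opt}))\le5\epsilon<R(\alpha)$, and hence $d(y,S_{opt})<\alpha$.

Divide the variable by $L$ and the functions by $C_0:=2(1+\rho)L^2$. Proposition 3.1 then applies on the rescaled set $K$, with $b=4\epsilon/C_0$ and accuracy $\epsilon/C_0\le\lambda$. Condition (11) implies (8), so (5) holds with probability at least $1-\beta$. On that event, Lemma 2.2 gives $d(x,K)\le4\lambda L=\alpha$. ■

**Theorem 3.3** *Under the hypotheses of Proposition 3.2, let (11) hold with a sufficiently large constant $C=C(L,\rho,\delta)$. Then, with probability at least $1-\beta$, for all $\rho'\in[\rho,\infty]$ the set $X^N_{opt}(\rho')$ is nonempty and*

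$$
\mathbb D\big(X^N_{opt}(\rho'),S_{opt}\big)<2\alpha .
$$

**Proof.** Let $\epsilon:=R(\alpha)/8$ and $\gamma:=\epsilon/(2L^2)$. Fix $x_0\in S_{opt}$ and put $x_1:=(1-\gamma)x_0+\gamma\bar x$. Then

$$
\mathbb E_P[f(x_1,\xi)]\le\vartheta+\epsilon/2,\qquad\mathbb E_P[H(x_1,t,\xi)]\le-\gamma\delta,\quad\forall t\in T.
$$

Apply Hoeffding's inequality to $f(x_1,\xi)$, and to $H(x_1,t,\xi)$ on a $(\gamma\delta/2)$-net of $T$. It shows that $x_1\in\mathcal F_N$ and $f_N(x_1)\le\vartheta+\epsilon$ with probability at least $1-\beta/2$, provided $N\ge C(L,\delta)\epsilon^{-2}\log(1/(\epsilon\beta))$. This condition follows from (11).

On that event, $X^N_{opt}(\rho')$ is nonempty and compact, and each of its points satisfies $\psi_N(x,\rho)\le f_N(x_1)\le\vartheta+\epsilon$. Now apply Proposition 3.2 with $\beta/2$. ■

### 3.2 Lower bounds

The examples use Feldman's convex functions indexed by a binary code, activated with a small probability [7]. To make all SAA solutions inaccurate, we add a small random linear term to the objective. Burla and Livni [3] use such a term for the same purpose on a fixed feasible set. The new feature is that the sampling error moves a constraint whose slope is matched to the growth function.

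For $m\ge1$, let $V\subset\{-1,1\}^m$ be a maximal set whose distinct elements differ in at least $m/64$ coordinates. Put $\kappa:=1/128$ and

$$
u_v:=v/\sqrt m,\qquad\Pi:=\operatorname{conv}\{u_v:v\in V\},\qquad a_v(y):=(u_v^Ty-1+\kappa)_+,\qquad a:=\max_{v\in V}a_v .
$$

For $v\ne v'$ we have $\|u_v+u_{v'}\|^2\le4-1/16<4(1-\kappa)^2$. Hence at most one $a_v$ is positive at any point of the unit ball. Also, $a(u_v)=\kappa$.

For $s\in[0,1]$, let $\xi=(\zeta,\eta)$ have independent components. The variable $\eta$ is a uniform random sign. The vector $\zeta\in\mathbb R^m$ is zero with probability $1-s$, and equals each of the $2m$ signed coordinate vectors with probability $s/(2m)$. Define

$$
A(y,\zeta):=\max_{v\in V}\,(\|\zeta\|-\zeta^Tv)\,a_v(y).
$$

The coefficients belong to $\{0,2\}$, so $A(\cdot,\zeta)$ is convex and 2-Lipschitz. On $\Pi$ the maximum equals the sum. Writing $\bar\zeta,\bar\eta,\bar s$ for the sample means of $\zeta,\eta,\|\zeta\|$, we therefore have

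$$
\mathbb E_P[A(y,\zeta)]=s\,a(y)\ \ (y\in\Pi),\qquad\mathbb E_{P_N}[A(u_v,\zeta)]=\kappa(\bar s-\bar\zeta^Tv).\tag{12}
$$

All examples use the benchmark $Y:=6\eta$ and the interval $T:=[0,6]$.

**Lemma 3.4** *Suppose that $|G|\le6$ on $X$. Then $\theta(x)=(-\mathbb E_P[G(x,\xi)])_+$ and $\theta_N(x)=(6\bar\eta-\mathbb E_{P_N}[G(x,\xi)])_+$. If $\mathbb E_P[G(\bar x,\xi)]\ge2\delta$, then $\bar x$ satisfies Assumption 2.1 (b).*

**Proof.** Let $Q$ be $P$ or $P_N$. On $[-6,6]$, the function $\mathbb E_Q[(t-Y)_+]$ is affine in $t$, so $\mathbb E_Q[H(x,t,\xi)]$ is convex in $t$. It vanishes at $-6$ and equals $\mathbb E_Q[Y-G]$ at $6$. Thus it is at most $\frac{t+6}{12}\mathbb E_Q[Y-G]$ on $T$, with equality at $6$. ■

Since $H$ is constant in $t$ on each side of $[-6,6]$, restricting the thresholds to $T$ does not change the feasible sets in these examples.

Consider the event

$$
\mathcal E:=\{\bar\eta<0,\ \ \bar s\le2s,\ \ \Delta\ge3R(\alpha)\},\qquad\Delta:=\kappa\max_{v\in V}\bar\zeta^Tv-6\bar\eta .
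$$

**Lemma 3.5** *Let $c_0:=2^{-26}$, $n\ge3$, $0<\alpha\le2^{-13}$, $0<\beta\le1/12$ and $s_0\in[R(\alpha)/\alpha,1]$. If*

$$
1\le N\le c_0\,\frac{s_0n+\log(1/\beta)}{R(\alpha)^2},
$$

*then there are $m\le n-2$ and $s\in\{0,s_0\}$ for which $\mathrm{Prob}(\mathcal E)>\beta$.*

**Proof.** Write $R=R(\alpha)$.

*Case 1: $NR^2\le\frac1{10}\log(1/\beta)$.* Take $m=1$ and $s=0$. Then $\mathcal E$ is the event $\bar\eta\le-R/2$. Let $J:=\min\{N,\lfloor\log_{12}(1/\beta)\rfloor\}$. The integer part is at least $\frac15\log(1/\beta)$, so $J\ge2NR^2$.

Split the sample into $J$ blocks, each of size at least $N/(2J)$. By the Paley–Zygmund inequality and symmetry, a sum of $l$ random signs is at most $-\sqrt l/2$ with probability at least $3/32$. Consequently,

$$
\bar\eta\le-\sqrt{J/(8N)}\le-R/2
$$

with probability at least $(3/32)^J>12^{-J}\ge\beta$.

*Case 2: $NR^2>\frac1{10}\log(1/\beta)$.* Take $s=s_0$ and $m:=\min\{n-2,\lfloor sN\rfloor\}$. The hypothesis gives $1/5\le NR^2\le2c_0sn$. Hence $n\ge2^{11}$ and $sN\ge1/(5\alpha^2)\ge2^{10}$. It follows that $m\ge2^{10}$ and

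$$
\frac{sm}N\ge\frac12\min\Big\{\frac{sn}N,s^2\Big\}\ge2^{24}R^2.\tag{13}
$$

Put $W:=N\bar\zeta$, $\nu:=sN/m\ge1$ and $Z:=\max_{v\in V}W^Tv$. Each coordinate satisfies $\mathbb EW_i^2=\nu$ and $\mathbb EW_i^4\le\nu+3\nu^2\le4\nu^2$. Hölder's inequality gives $\mathbb E|W_i|\ge\sqrt\nu/2$.

By maximality, some $v\in V$ differs from a sign vector of $W$ in fewer than $m/64$ coordinates. The Cauchy–Schwarz inequality then gives $Z\ge\sum_i|W_i|-\sqrt m\,\|W\|/4$. Since $\mathbb E\|W\|\le\sqrt{m\nu}$, we obtain $\mathbb EZ\ge m\sqrt\nu/4$.

Deleting an observation $\zeta$ changes $Z$ by at most $\|\zeta\|$. The Efron–Stein inequality therefore gives $\operatorname{Var}Z\le sN=m\nu$. By Chebyshev's inequality,

$$
\mathrm{Prob}\{Z<m\sqrt\nu/8\}\le\frac{64}m\le\frac1{16},\qquad\mathrm{Prob}\{\bar s>2s\}\le\frac1{sN}\le2^{-10}.
$$

Moreover, $\mathrm{Prob}\{\bar\eta\ge0\}\le\frac12+\frac1{2\sqrt N}\le\frac12+\frac1{64}$. With probability greater than $1/3$, none of these three events occurs. In that case (13) yields

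$$
\Delta\ge\kappa Z/N\ge2^{-10}\sqrt{sm/N}\ge4R .
$$

■

**Theorem 3.6** *Let $R$ be a growth function, $n\ge3$, $0<\alpha\le2^{-13}$, $0<\beta\le1/12$ and $N\ge1$. In each case below there is a problem (1) in $\mathbb R^n$, with finitely many scenarios, that satisfies Assumption 2.1 with $L=6$, $\delta=1/4$, $\rho=3$ and the given $R$. For this problem, with probability greater than $\beta$, for all $\rho'\in(0,\infty]$ the set $X^N_{opt}(\rho')$ is nonempty and*

$$
d(x,S_{opt})>\alpha/2\quad\text{for every }x\in X^N_{opt}(\rho').
$$

*(i) If $N\le c_0N^*(\alpha,\beta)$, the problem can be chosen convex.*

*(ii) If $N\le c_0(n+\log(1/\beta))/R(\alpha)^2$, such a problem exists with a possibly nonconvex objective.*

**Proof.** We use $x=(y,r,z)\in X:=\Pi\times[-1,1]\times[0,1]$, padded with zero coordinates if $m+2<n$. The diameter of $X$ is at most $3$. If $x^\circ\in\mathcal F_N$, then $X^N_{opt}(\rho')$ is nonempty and

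$$
f_N(x)\le f_N(x^\circ),\quad\forall x\in X^N_{opt}(\rho').\tag{14}
$$

Part (i). Take $m$ and $s$ from Lemma 3.5 with $s_0=R(\alpha)/\alpha$. Put $q:=a(y)+r$, and let $p\in\mathbb R^m$ have coordinates $p_i=2^{-i}/(2N)$. For a number $\tau\in(0,1]$ chosen below, define

$$
\begin{aligned}
G(x,\xi)&:=z-A(y,\zeta)-\|\zeta\|r-R(q_+),\\
f(x,\xi)&:=2z-\tau(\zeta+\eta p)^Ty+\tau^2\eta r .
\end{aligned}\tag{15}
$$

Assumption 2.1 (a) holds with $L=6$, and $f$ is linear in $x$. By (12),

$$
\mathbb E_P[f]=2z,\qquad\mathbb E_P[G]=z-sq-R(q_+).
$$

By Lemma 3.4, any point with $r=-1$ and $z=1$ satisfies (b). Also, $\vartheta=0$ and $S_{opt}=\{x\in X:z=0,\ q\le0\}$. The function $q$ is $\sqrt2$-Lipschitz, and we can reach $S_{opt}$ by lowering $z$ and $r$. Hence

$$
q_+/\sqrt2\le d(x,S_{opt})\le z+q_+ .\tag{16}
$$

Condition (c) follows from $\psi(x,3)\ge z+R(q_+)\ge R(z+q_+)$.

Consider a sample in $\mathcal E$, and put $w:=\bar\zeta+\bar\eta p$. For distinct $v,v'\in V$, the number $\bar\zeta^T(v-v')$ is an integer multiple of $1/N$, whereas $0<|\bar\eta\,p^T(v-v')|<1/N$. Therefore $w^Tv$ has a unique maximizer $v^*\in V$, and $v^*$ also maximizes $\bar\zeta^Tv$. With $u^*:=u_{v^*}$, there is $g>0$ such that

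$$
w^T(u^*-y)\ge g\|u^*-y\|,\quad\forall y\in\Pi.\tag{17}
$$

Indeed, this holds at the finitely many points $u_v$ and extends by convexity. There are finitely many samples of size $N$, so one $g$ works throughout $\mathcal E$. It does not depend on $\tau$. Set $\tau:=\min\{1,g\alpha/8\}$.

The point $x^\circ:=(u^*,\alpha-\kappa,0)$ has $q=\alpha$. By (12), on $\mathcal E$,

$$
6\bar\eta-\mathbb E_{P_N}[G(x^\circ,\xi)]=\bar s\alpha+R(\alpha)-\Delta\le2s\alpha-2R(\alpha)\le0.\tag{18}
$$

Thus $x^\circ\in\mathcal F_N$. For any SAA solution $(y,r,z)$, inequality (14) becomes

$$
2z+\tau w^T(u^*-y)\le\tau^2|\bar\eta|\,(r-\alpha+\kappa).
$$

The left side is nonnegative, so $r\ge\alpha-\kappa$. The right side is at most $2\tau^2$, so (17) gives $\|y-u^*\|\le2\tau/g\le\alpha/4$. Hence $q\ge3\alpha/4$. By (16), $d(x,S_{opt})\ge3\alpha/(4\sqrt2)>\alpha/2$.

Part (ii). Apply Lemma 3.5 with $s_0=1$. If it gives $s=0$, use (15), since the preceding argument needs only $s\le R(\alpha)/\alpha$. If $s=1$, put $\sigma:=z-a(y)$ and

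$$
G(x,\xi):=z-A(y,\zeta),\qquad f(x,\xi):=\max\{2\sigma+R(|r|),\ -R(|r|)\}.
$$

Assumption 2.1 (a) holds, and $\mathbb E_P[G]=\sigma$. Points with $z=1$ satisfy (b). The feasible set is $\{x\in X:\sigma\ge0\}$, so $\vartheta=0$ and $S_{opt}=\{x\in X:\sigma=r=0\}$. Thus $|r|\le d(x,S_{opt})\le|\sigma|+|r|$. Condition (c) follows from

$$
\psi(x,3)\ge2\sigma+R(|r|)+3(-\sigma)_+\ge|\sigma|+R(|r|)\ge R(|\sigma|+|r|).
$$

On $\mathcal E$, let $v^*$ maximize $\bar\zeta^Tv$ and put $x^\circ:=(u_{v^*},\alpha,\kappa-R(\alpha))$. This point belongs to $X$ because $R(\alpha)\le\alpha\le\kappa$. Since $\bar s=1$, formula (12) gives

$$
6\bar\eta-\mathbb E_{P_N}[G(x^\circ,\xi)]=R(\alpha)-\Delta\le0 .
$$

So $x^\circ\in\mathcal F_N$, and $f_N(x^\circ)=-R(\alpha)$. By (14), every SAA solution has $R(|r|)\ge R(\alpha)$. Its distance from $S_{opt}$ is therefore at least $\alpha$. ■

**Corollary 3.7** *Fix $L\ge6$, $0<\delta\le1/4$, $\rho\ge3$ and $0<\varsigma\le1/(2L)$. Consider the problems in $\mathbb R^n$ that satisfy Assumption 2.1 (a), (b) and (2). Let $N_{all}$ be the least positive integer such that*

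$$
\mathrm{Prob}\{\mathbb D(X^N_{opt}(\rho),S_{opt})\ge\alpha\}\le\beta
$$

*for all these problems and all $N\ge N_{all}$. Define $N_{conv}$ in the same way for the convex problems. For $n\ge3$, $0<\alpha\le2^{-14}$ and $0<\beta\le1/12$,*

$$
c\Big(\frac n{\alpha^3}+\frac{\log(1/\beta)}{\alpha^4}\Big)\le N_{conv}\le C\log^3(1/\alpha)\Big(\frac n{\alpha^3}+\frac{\log(1/\beta)}{\alpha^4}\Big),
\qquad N_{all}\ge c\,\frac{n+\log(1/\beta)}{\alpha^4},
$$

*where $c,C>0$ depend only on $L,\delta,\rho,\varsigma$.*

**Proof.** Apply Theorem 3.3 with $\alpha/2$ and Theorem 3.6 with $2\alpha$. ■

Example (15) explains the exponent $3$. A constraint of slope $s$ carries a sampling error of order $\sqrt{sn/N}$. Moving the solution a distance $\alpha$ requires an error of order $s\alpha+\alpha^2$. This is possible for $N$ up to order $sn/(s\alpha+\alpha^2)^2$, which is largest at $s=\alpha$ and is then of order $n/\alpha^3$.

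### 3.3 Feasible set

The constant in Proposition 3.2 does not involve $\delta$. This allows us to track the dependence on the Slater constant.

**Corollary 3.8** *Put $\tilde N:=n/(\delta\alpha^2)+\log(1/\beta)/(\delta\alpha)^2$.*

*(i) Let Assumption 2.1 (a), (b) hold, $0<\alpha<1/2$ and $0<\beta\le1/2$. If $N\ge C(L)\log^3(1/(\delta\alpha))\tilde N$, then $\mathcal F_N\subseteq\mathcal F+2\alpha\mathcal B$ with probability at least $1-\beta$.*

*(ii) Let $n,\alpha,\beta$ be as in Theorem 3.6, $0<\delta\le1/4$ and $1\le N\le c_0\tilde N/16$. There is a problem satisfying Assumption 2.1 (a), (b) with $L=6$ for which $\mathcal F_N\not\subseteq\mathcal F+\frac\alpha2\mathcal B$ with probability greater than $\beta$.*

**Proof.** Part (i). For $x\in X$, the point $x+\frac{\theta(x)}{\theta(x)+\delta}(\bar x-x)$ is feasible by convexity. Hence $\theta(x)\ge\delta\,d(x,\mathcal F)/L$. Apply Proposition 3.2 with $f\equiv0$, $\rho=1$ and $R(u)=\delta u/L$.

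Part (ii). Use Lemma 3.5 with $R(u)=4\delta u$ and $s_0=4\delta$. Take $f\equiv0$, $X:=\Pi\times[-1,1]\times\{0\}$, $q:=a(y)+r$ and

$$
G(x,\xi):=-A(y,\zeta)-\|\zeta\|r-4\delta q .
$$

Then $\mathbb E_P[G]=-(s+4\delta)q$, so $\mathcal F=\{x\in X:q\le0\}$. By Lemma 3.4, points with $r=-1$ satisfy (b). On $\mathcal E$, computation (18) is unchanged, so $x^\circ\in\mathcal F_N$. Since $q=\alpha$ at $x^\circ$, we have $d(x^\circ,\mathcal F)\ge\alpha/\sqrt2$. ■

We do not know whether the logarithmic factors in Theorem 3.3 and Corollary 3.8 can be removed.

## 4 Appendix

The proof below adapts the volume argument of the center of gravity method [8, 11, 15] to cuts far from the center. A similar trade-off between a dilation factor and an exponential number of points occurs in polytope approximation [14].

**Lemma 4.1** *Let $K\subset\mathbb R^n$ be nonempty, convex and compact. For each $c\in K$, let $\ell_1^c,\dots,\ell_M^c$ be affine functions that are positive on $K$. For every $r\ge2$ there is a set $\mathcal C\subset K$ with $|\mathcal C|\le(M+1)^{2n/r}$ such that, for each $x\in K$, some $c\in\mathcal C$ satisfies*

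$$
\ell_j^c(x)\le2r\,\ell_j^c(c),\quad j=1,\dots,M.
$$

**Proof.** The assertion is trivial if $K$ is a point. Otherwise, measure volume in the affine hull of $K$, whose dimension is $k\le n$.

We first bound the volume left by a deep cut. Let $Q$ be a convex body in this affine hull with center of gravity $c$, and let $\ell$ be affine and positive on $Q$. Put $Q_u:=\{y\in Q:\ell(y)\ge u\}$ and $h:=r\ell(c)$. We claim that

$$
\operatorname{vol}Q_h\le e^{1-r}\operatorname{vol}Q\le e^{-r/2}\operatorname{vol}Q.\tag{19}
$$

We may suppose that $\operatorname{vol}Q_h=e^{-\gamma}\operatorname{vol}Q$ with $0\le\gamma<\infty$. For $t\in[0,1]$, positivity gives $Q_{th}\supseteq(1-t)Q+tQ_h$. By the Brunn–Minkowski inequality, $\operatorname{vol}Q_{th}\ge e^{-\gamma t}\operatorname{vol}Q$. Therefore

$$
\ell(c)=\int_0^\infty\frac{\operatorname{vol}Q_u}{\operatorname{vol}Q}\,du\ge h\int_0^1e^{-\gamma t}\,dt\ge\frac{r\ell(c)}{1+\gamma}.
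$$

Thus $\gamma\ge r-1$, which proves (19).

Now build a tree of convex bodies with root $K$. For a node $Q$ with center of gravity $c$, consider the sets

$$
Q^j:=\{y\in Q:\ell_j^c(y)\ge r\ell_j^c(c)\},\quad j=1,\dots,M.
$$

The children of $Q$ are those $Q^j$ whose volume is at least $2^{-k}\operatorname{vol}K$. By (19), the depth of the tree is at most $2k(\log2)/r\le2n/r$. It therefore has at most $(M+1)^{2n/r}$ nodes. Let $\mathcal C$ consist of their centers of gravity.

Given $x\in K$, put $K_x:=(x+K)/2$. This subset of $K$ has volume $2^{-k}\operatorname{vol}K$. Let $Q$ be a deepest node containing $K_x$, and let $c$ be its center of gravity. Suppose that $\ell_j^c(x)>2r\ell_j^c(c)$ for some $j$. Since $\ell_j^c$ is positive on $K$, we have $\ell_j^c\ge\ell_j^c(x)/2>r\ell_j^c(c)$ on $K_x$. Then $Q^j$ contains $K_x$ and so is a child of $Q$. This contradicts the choice of $Q$. ■
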